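# How Many Steps Is One Sample Worth? A Logarithmic Law for Stochastic Successive Convex Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic successive convex approximation (SCA) may build its surrogate from the whole sampled loss. If the samples are nearly exact copies of the objective, one sample ought to replace many gradient steps, and the optimization term $L\Delta/\epsilon$ of gradient methods ought to disappear from the sample count. This is known to happen for convex losses, and for non-convex losses that are uniformly similar to their mean. We ask whether it happens under the mean-squared assumptions with which stochastic SCA is analyzed.

It does not. Let $1/\kappa$ be the squared relative noise level, and let each sampled loss be $\Lambda$-smooth. We prove that one sample is worth $k^\star=1+\log\kappa/\log(2\Lambda/L)$ gradient steps, up to absolute constants. A momentum method that reuses each sample divides the optimization term by $k^\star$, and no method divides it by more, even with complete access to the samples and unlimited computation. Under mean-squared smoothness alone, every positive variance forces $\Omega(L\Delta/\epsilon)$ samples, although one sample suffices at variance zero.

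## I. Introduction

Consider $n$ agents that cooperate to solve

$$
U^\star=\min_{x\in\mathbb R^d}\ U(x):=\frac1n\sum_{i=1}^n\mathbb E[f_i(x,\xi_i)]+h(x)\quad\text{s.t.}\quad g(x)\le0. \tag{$\mathcal P$}
$$

The private losses $f_i$ are smooth and may be non-convex, while the public functions $h$ and $g$ are convex. Idrees, Sharma and Rajawat [1] proposed D-MSSCA for this problem. In each iteration, an agent turns a sampled loss into a strongly convex surrogate of its choice, corrects it by recursive momentum [2] and gradient tracking, and minimizes it. Under bounded variance and mean-squared smoothness (MSS), they report a complexity of $\mathcal O(\epsilon^{-3/2})$ for a mean-squared KKT residual of $\epsilon$. This guarantee is no better for an elaborate surrogate than for a linearization.

The cost of a stochastic gradient method has two parts. The statistical terms vanish with the noise. The optimization term $L\Delta/\epsilon$, where $L$ is the smoothness constant and $\Delta$ the initial gap, is needed even with exact gradients [3]. A good surrogate should remove this second part, and in several settings it does:

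- For strongly convex problems, local surrogates replace $L$ by a measure of dissimilarity between the agents [4], and an average measure can suffice [5].
- For convex losses that are observed in full, the number of samples depends only polylogarithmically on $L$ [6].
- For non-convex losses, SPAM [7] replaces $L$ by $\delta$ if every sampled loss differs from the mean by a $\delta$-smooth function.

The last hypothesis holds for each sample at all points at once. The hypotheses of [1] bound only moments at fixed points. How much can surrogates gain when these moments are very small?

Query lower bounds [3], [8] do not answer this question, because a surrogate can inspect a loss everywhere. Recent work on minibatch proximal methods likewise claims optimality only in the query model [9]. The only published lower bound we know for complete access to the samples is $\Omega(\sigma^2/\epsilon)$ [6], [8], where $\sigma^2$ is the variance. It does not grow with $L$, and it is trivial when $\sigma^2\le\epsilon$.

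We show that the possible gain is exactly the factor $k^\star$ defined in (3) below. Table I compares the results.

**Table I.** Samples needed when $0<\sigma^2\le\epsilon$, converted to the criterion of Section II-D.

| Work | Setting | Samples |
|---|---|---|
| Recursive momentum [2] | MSS, one step per sample | $\mathcal O(L\Delta/\epsilon)$ |
| [6] | convex losses | polylogarithmic in $L\Delta/\epsilon$ |
| SPAM [7] | uniform similarity | $\mathcal O(1+\delta\Delta/\epsilon)$ |
| [6], [8] | any method | $\Omega(\sigma^2/\epsilon)$ |
| **This work** | MSS, any method | $\Theta(L\Delta/\epsilon)$ |
| **This work** | $\Lambda$-smooth losses, mean-squared similarity, any method | $\Theta(1+L\Delta/(k^\star\epsilon))$ |

The upper bound combines known ingredients: recursive momentum [2], repeated steps on one sample [10], and a trajectory comparison as in stability analysis [11].

The lower bound is the main contribution. It borrows the chain structure and radial truncation from [3]. Its random decoys resemble the counterexample to empirical risk minimization in [12]. Hiding information behind keys is an idea from adaptive data analysis [13], [14]. The new ingredient is a layered graph on which each sample is accurate almost everywhere, yet can serve only a limited number of times along any path.

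### A. Notations

We write $[M]=\{1,\dots,M\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Section II gives the model and the algorithm, and Section III analyzes the algorithm. Section IV proves the matching lower bound. The longer proofs of lemmas are in the appendices.

## II. Proposed Method

### A. Problem

We take identically distributed agents and count the samples drawn in the whole network. Let $u(x)=\mathbb E f(x,\xi)$, and let $H$ be $h$ plus the indicator of $\{g\le0\}$. Then $(\mathcal P)$ is the minimization of $U=u+H$, where $H$ is closed, proper and convex. The noise field is

$$e(x,\xi)=\nabla f(x,\xi)-\nabla u(x).$$

### B. Proposed Algorithm

The method runs at a single agent and solves $k$ strongly convex subproblems for each sampled loss.

**Algorithm 1.** Take a feasible $x^1$, positive integers $k,T,b_0,b$, and $\beta\in(0,1]$. Let $z^1$ be the mean of $b_0$ sampled gradients at $x^1$. For $t=1,\dots,T$:

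1. Draw $\xi^t$ and set $y^{t,0}=x^t$.
2. For $l=0,\dots,k-1$, compute
$$
\begin{aligned}
v^{t,l}&=z^t+\nabla f(y^{t,l},\xi^t)-\nabla f(x^t,\xi^t),\\
y^{t,l+1}&=\arg\min_y\ \langle v^{t,l},y\rangle+\tfrac L2\|y-y^{t,l}\|^2+H(y).
\end{aligned}\tag{1}
$$
3. Set $x^{t+1}=y^{t,k}$. With $\bar f$ the mean of $b$ fresh losses, set
$$z^{t+1}=\nabla\bar f(x^{t+1})+(1-\beta)\big(z^t-\nabla\bar f(x^t)\big).\tag{2}$$

Return a uniformly random point among the $y^{t,l}$ with $1\le l\le k$.

### C. Assumptions

The following hold for all $x,y$.

**A1.** $U(x^1)-U^\star\le\Delta$.

**A2 (variance).** $\mathbb E\,e(x,\xi)=0$ and $\mathbb E\|e(x,\xi)\|^2\le\sigma^2$, where $\sigma>0$.

**A3 (MSS).** $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$.

**A4 (mean-squared similarity).** $\mathbb E\|e(x,\xi)-e(y,\xi)\|^2\le\delta^2\|x-y\|^2$, where $0<\delta\le L$.

**A5 (sample smoothness).** Every $f(\cdot,\xi)$ is $\Lambda$-smooth, where $L\le\Lambda\le\infty$.

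A1–A3 are the assumptions on the problem in [1], with MSS in its usual squared form. They imply that $u$ is $L$-smooth. The choice $\delta=L$, $\Lambda=\infty$ adds nothing to them. For a target accuracy $\epsilon$, define

$$
\kappa=\max\Big\{\frac{\epsilon}{\sigma^2},\frac{L^2}{\delta^2}\Big\},\qquad \gamma=\frac{2\Lambda}{L},\qquad k^\star=1+\frac{\log\kappa}{\log\gamma}.\tag{3}
$$

In particular, $k^\star=1$ when $\Lambda=\infty$.

### D. Approximate optimality

Let $\mathcal R(x)=\operatorname{dist}(0,\nabla u(x)+\partial H(x))$. An *estimator* knows $f(\cdot,\cdot)$, $H$, $x^1$ and the constants, but not the law of $\xi$. It maps $N$ independent samples to a point $\hat x$ by any randomized rule.

The *sample complexity* $N^\star$ is the least $N$ for which estimators achieve $\mathbb E\,\mathcal R(\hat x)^2\le\epsilon$ on all instances satisfying A1–A5, in every dimension. Any decentralized SCA method that draws $N$ samples in total is an estimator, whatever its surrogates, graph or messages.

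## III. Convergence Analysis

Set $C_0=2000$. Let $k$ be the largest positive integer with $\gamma^{8k}\le\kappa/C_0$, or $k=1$ if there is none. Then $k^\star\le28k$ and $k\le\sqrt\kappa$. Choose

$$
T=\Big\lceil\frac{44L\Delta}{k\epsilon}\Big\rceil,\quad b_0=\Big\lceil\frac{C_0\sigma^2}{\epsilon}\Big\rceil,\quad b=\Big\lceil\frac{C_0k\delta\sigma}{L\sqrt\epsilon}\Big\rceil,\quad\beta=\min\Big\{1,\frac{b\epsilon}{C_0\sigma^2}\Big\}.\tag{4}
$$

We track three quantities:

$$
\begin{aligned}
A^t&=\textstyle\sum_{l<k}\mathbb E\|y^{t,l+1}-y^{t,l}\|^2&&\text{(progress)},\\
\phi^t&=\mathbb E\|z^t-\nabla u(x^t)\|^2&&\text{(momentum error)},\\
\zeta^{t,l}&=e(y^{t,l},\xi^t)-e(x^t,\xi^t)&&\text{(reuse error)}.
\end{aligned}
$$

A2 and A4 do not apply directly to the reuse error, because $y^{t,l}$ depends on $\xi^t$. The first lemma, proved in Appendix A, bounds it by comparison with a trajectory that does not depend on $\xi^t$.

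**Lemma 1.** For every $t$, $\ \sum_{l<k}\mathbb E\|\zeta^{t,l}\|^2\le4(L^2A^t+k\epsilon)/C_0$.

The second lemma is the usual estimate for recursive momentum. Write $A=\sum_{t\le T}A^t$.

**Lemma 2.** $\ k\sum_{t\le T}\phi^t\le(3Tk\epsilon+2L^2A)/C_0$.

*Proof.* The batch in (2) is fresh, and $\mathbb E\|x^{t+1}-x^t\|^2\le kA^t$. Hence A2 and A4 give

$$\phi^{t+1}\le(1-\beta)\phi^t+\tfrac2b\big(\beta^2\sigma^2+(1-\beta)\delta^2kA^t\big),\qquad\phi^1\le\sigma^2/b_0 .$$

Unrolling and summing,

$$\sum_{t\le T}\phi^t\le\frac{T\sigma^2}{b_0}+\frac{2T\beta\sigma^2}{b}+\frac{2(1-\beta)\delta^2k}{b\beta}A.$$

The first two terms total at most $3T\epsilon/C_0$. The last vanishes if $\beta=1$, and otherwise $b\beta\ge C_0\delta^2k^2/L^2$. ∎

**Theorem 1.** Under A1–A5, Algorithm 1 with the parameters (4) achieves $\mathbb E\,\mathcal R(\hat x)^2\le\epsilon$. Consequently,

$$
N^\star\le C\Big(1+\frac{L\Delta}{k^\star\epsilon}+\frac{\delta\sigma\Delta}{\epsilon^{3/2}}+\frac{\sigma^2}{\epsilon}\Big).\tag{5}
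$$

*Proof.* Consider one step of (1) from $y$ to $y^+$ with direction $v$, and put $\varepsilon=v-\nabla u(y)$. Optimality gives $-v-L(y^+-y)\in\partial H(y^+)$. Convexity of $H$ and smoothness of $u$ then yield

$$U(y^+)-U(y)\le-\tfrac L4\|y^+-y\|^2+\tfrac1L\|\varepsilon\|^2,\qquad\mathcal R(y^+)\le2L\|y^+-y\|+\|\varepsilon\|.$$

Let $\mathcal E$ be the sum of $\mathbb E\|\varepsilon\|^2$ over all $Tk$ steps. It is finite by induction over the steps. The first inequality gives $L^2A\le4L\Delta+4\mathcal E$. Since $\varepsilon=z^t-\nabla u(x^t)+\zeta^{t,l}$, Lemmas 1 and 2 give

$$\mathcal E\le(14Tk\epsilon+12L^2A)/C_0 .$$

Together these imply $34\,\mathcal E\le Tk\epsilon/4+L\Delta$. Therefore

$$Tk\,\mathbb E\,\mathcal R(\hat x)^2\le8L^2A+2\mathcal E\le33L\Delta+Tk\epsilon/4\le Tk\epsilon .$$

The algorithm draws $b_0+T(1+b)$ samples. This is bounded by (5), because $k^\star\le28k$, and because $k\le\sqrt\kappa$ implies $k\delta\sigma/(L\sqrt\epsilon)\le1+\sigma^2/\epsilon$. ∎

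*Remark.* Lemma 1 lets the error grow geometrically with every reuse, which may look wasteful. The next section shows that no other use of the samples does better.

## IV. Lower Bound

The hard instance has $H=0$ and $x^1=0$. It depends on integers $D,K\ge1$ and $\Gamma\ge2$.

Each vertex of a graph with layers $0,\dots,D$ owns a hidden coordinate. A point with small gradient must be large on some hidden coordinate of layer $D$. A sample explains how to find the hidden coordinate of a vertex from those in the layer below, except on a blind spot of mass about $\Gamma^{-K}$. Each use of a sample along a path moves the path one tier closer to that sample's blind spot. Thus $N$ samples can bridge at most $NK$ layers.

### A. The graph

Put $\tau=1/(8D)$, $\omega=2\Gamma^{-K}$ and $M=2mD\sum_{l=0}^K\Gamma^l$. The ratio $M/m$ does not depend on $m$, so we can choose an integer $m\ge4(M/m)/(\tau\omega)$. The elements of $[M]$ are called *labels*.

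Layer $\Omega_i$ consists of all assignments of the labels to tiers $0,\dots,K$ with the following sizes. Tier $l$ holds $2mD\Gamma^{K-l}$ labels, except that tier $0$ holds $m(D-i)$ fewer and tier $K$ holds $m(D-i)$ more. For $a\in\Omega_i$ let $\pi(a)=1/|\Omega_i|$, and let $\pi_{\min}=\min_a\pi(a)$.

Given $a\in\Omega_i$ with $i\ge1$, choose independently a uniform $m$-subset of each tier below $K$, and move the chosen labels up one tier. Let $P(a,\cdot)$ be the law of the resulting vertex of $\Omega_{i-1}$. Let $P_j(a,\cdot)$ be this law conditioned on label $j$ moving. If $j$ is in tier $K$ of $a$, set $P_j(a,\cdot)=0$. Both kernels are zero for $a\in\Omega_0$.

**Lemma 3.**

(a) For $b\notin\Omega_D$ and every label $j$, $\ \sum_a\pi(a)P(a,b)=\pi(b)$ and $\sum_a\pi(a)P_j(a,b)\le\Gamma\pi(b)$.

(b) Let $F$ take values in $[0,1]$, with $PF(a)\ge\tau$. Then $J=\{j:P_jF(a)\le PF(a)/2\}$ satisfies
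$$|J|/M\le2\omega,\qquad\frac1M\sum_{j\in J}P_j(a,b)\le\omega P(a,b)\quad\text{for all }b.$$

(c) Fix $N$ labels, and call $a\to b$ an *edge* if $P_j(a,b)>0$ for one of them. If $NK<D$, no path of edges leads from $\Omega_D$ to $\Omega_0$.

The proof is in Appendix B. Parts (a), (b) and (c) will control smoothness, noise and information, respectively.

### B. The losses

A point $x$ has a block $x_a\in\mathbb R^{Q_i}$ for each $a\in\Omega_i$, where $Q_0=1$. We use the norm $\|x\|^2=\sum_a\pi(a)|x_a|^2$, with $|\cdot|$ Euclidean, and take all derivatives in its inner product. Rescaling the blocks identifies this space with Euclidean space.

The unknown parameter $s$ assigns a position $s(a)\in[Q_i]$ to each $a\in\Omega_i$. Given $s$, a sample $\xi$ consists of the following, with all random choices independent.

- A uniform label $j\in[M]$.
- For each vertex $b$, a list $\mathcal L_b$ that contains $s(b)$, and contains each other position with probability $\eta$.
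- For each pair with $P_j(a,b)>0$, a table $\mathrm{tab}_{ab}$ mapping positions of $b$ to positions of $a$. It sends $s(b)$ to $s(a)$, and its other entries are uniform.

Fix a $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\psi'>0$ on $(1,2)$. Define $\varphi$ and $\chi$ by $\varphi(0)=0$ and

$$\varphi'(w)=-\min\{|w|,1,(3-w)_+\},\qquad\chi(q,w)=q\,\psi\Big(\frac q\tau\Big)\,\psi\Big(\frac32-\frac{w}{4\sqrt q}\Big),$$

with $\chi=0$ for $q\le\tau$. For $a\notin\Omega_0$, let

$$
q_a=\sum_bP(a,b)\sum_{p'\in\mathcal L_b}\psi(x_{b,p'}),\qquad
r_{a,p}=\sum_bP_j(a,b)\sum_{\substack{p'\in\mathcal L_b\\ \mathrm{tab}_{ab}(p')=p}}\psi(x_{b,p'}),
$$

and $r_a=\sum_pr_{a,p}$. Set

$$V_{a,\xi}(x)=\psi\Big(\frac{4r_a}{q_a}\Big)\sum_p\frac{r_{a,p}}{r_a}\,\chi(q_a,x_{a,p}),\tag{6}$$

interpreted as zero if $q_ar_a=0$. This function is $C^\infty$, since it vanishes unless $q_a>\tau$ and $r_a>q_a/4$. For $a\in\Omega_0$, set $V_{a,\xi}=\chi(1,x_{a,1})$. Finally, let

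$$V_\xi=\sum_a\pi(a)V_{a,\xi},\qquad S_\xi=\sqrt{1+V_\xi},\qquad G_\xi=\sum_a\pi(a)\sum_{p\in\mathcal L_a}\varphi(x_{a,p})+\alpha S_\xi,$$

$$f(x,\xi)=G_\xi(\rho(x))+\tfrac\lambda2\|x\|^2 .\tag{7}$$

Here $\rho$ is the radial map with $\|\rho(x)\|=\int_0^{\|x\|}(1-\psi(t/R))\,dt$. It is the identity on the ball of radius $R$ and takes values in the ball of radius $2R$. Its Jacobian has norm at most $1$ and is $(C/R)$-Lipschitz. Formula (7) is public, since $s$ enters only through the law of $\xi$.

We compare the samples with a noiseless function. Put $w_a=x_{a,s(a)}$ and $q_a^\circ=\sum_bP(a,b)\psi(w_b)$, with $q^\circ_a=1$ on $\Omega_0$. Define

$$V=\sum_a\pi(a)\chi(q_a^\circ,w_a),\qquad S=\sqrt{1+V},\qquad G=\sum_a\pi(a)\varphi(w_a)+\alpha S,$$

and $u^\circ=G\circ\rho+\frac\lambda2\|\cdot\|^2$.

The parameters are fixed in the following order. Appendix E chooses an absolute constant $\alpha\le1$, and numbers $\lambda\le1\le R$ that depend only on $D$. Then $\eta=\omega\pi_{\min}/(16R^2)$. Appendix F chooses $Q_D,\dots,Q_1$ last. No constant in Lemmas 4–6 depends on these block sizes.

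### C. Analysis

The first lemma bounds the curvature of every sample. For a direction $v$, write

$$[v]_a^2=|v_a|^2+\sum_b\big(P(a,b)+P_j(a,b)\big)|v_b|^2 .$$

**Lemma 4.** For every sample, $|\langle\nabla^2V_{a,\xi}\,v,v'\rangle|\le C[v]_a[v']_a$. The quantities $\|\nabla^2V_\xi\|$, $\|\nabla S_\xi\|^2$ and $\|\nabla^2S_\xi\|$ are at most $C\Gamma$, and $f(\cdot,\xi)$ is $C\Gamma$-smooth. The same bounds hold for $\chi(q^\circ_a,w_a)$, $V$, $S$ and $u^\circ$, with $\Gamma$ replaced by $1$.

The proof is in Appendix C. Next, the samples are very close to $u^\circ$ at any fixed point. The square root in $S_\xi$ keeps this estimate independent of $D$, as shown in Appendix D.

**Lemma 5.** Let $E_\xi=f(\cdot,\xi)-u^\circ$. For all $x,x'$,

$$\mathbb E\|\nabla E_\xi(x)\|^2\le C\Gamma^2\omega,\qquad\mathbb E\|\nabla E_\xi(x)-\nabla E_\xi(x')\|^2\le C\Gamma^2\omega\|x-x'\|^2.$$

Say that $x$ *succeeds* if $\|x\|\le R$ and $x_{a,s(a)}\ge2$ for some $a\in\Omega_D$. The last two lemmas, proved in Appendices E and F, show that success is necessary and that few samples cannot ensure it.

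**Lemma 6.** There is an absolute constant $c_1>0$ such that $\|\nabla u^\circ(x)\|\ge c_1$ unless $x$ succeeds. Moreover, $u(0)-\inf u\le CD$.

**Lemma 7.** The block sizes can be chosen so that the following holds. If $s$ is uniformly random and $NK<D$, the output of any estimator succeeds with probability at most $1/2$.

**Theorem 2.** Let $\sigma>0$, $0<\delta\le L\le\Lambda\le\infty$ and $0<\epsilon\le cL\Delta$. Then

$$N^\star\ge\max\Big\{1,\ \frac{cL\Delta}{k^\star\epsilon}\Big\}.$$

The bound already holds for unconstrained problems with $h=0$. For any $\eta_0>0$, it also holds with the same constant on the instances that in addition satisfy

$$\Pr\big(\|e(x,\xi)\|>\sigma\big)\le\eta_0\quad\text{for every }x.\tag{8}$$

*Proof.* If $\Lambda=\infty$, replace it by $\kappa L$, for which $k^\star\le2$. So we may assume that $\Lambda$ is finite.

By Lemma 5 and Jensen's inequality, $\|\nabla u-\nabla u^\circ\|^2\le C\Gamma^{2-K}$ everywhere. For $K$ at least an absolute constant $K_0\ge2$, this is at most $c_1^2/4$. Lemmas 6 and 7 then give

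$$\mathbb E\|\nabla u(\hat x)\|^2\ge c_1^2/8\qquad\text{whenever }NK<D,\tag{9}$$

where the expectation includes $s$.

Centering does not increase a second moment. So by Lemmas 4–6 there is an absolute constant $C_1$ such that, for every $s$:

- the initial gap is at most $C_1D$;
- the MSS constant is at most $C_1$, and the samples are $C_1\Gamma$-smooth;
- the variance and the squared similarity constant are at most $C_1\Gamma^{2-K}$.

Now replace $f(x,\xi)$ by $(B^2/\ell)f(\ell x/B,\xi)$, where $B^2=16\epsilon/c_1^2$ and $\ell=L/(2C_1)$. This multiplies gradients by $B$, curvatures by $\ell$, and values by $B^2/\ell$. Take

$$\Gamma=\lfloor\gamma\rfloor,\qquad D=\big\lfloor\ell\Delta/(C_1B^2)\big\rfloor,$$

and let $K\ge K_0$ be the least integer with

$$2C_1\Gamma^{2-K}\le\min\{\sigma^2/B^2,\ \delta^2/\ell^2\}.$$

Then A1–A5 hold, with variance at most $\sigma^2/2$. We have $D\ge\max\{1,cL\Delta/\epsilon\}$, and $K\le Ck^\star$ because $\Gamma^2\ge\gamma$. After scaling, the right side of (9) is $2\epsilon$. Hence $N^\star\ge D/K$, which proves the bound.

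For (8), take $\nu$ copies of the scaled instance, with independent parameters $s$ and independent samples. Use the loss $\nu^{-1}\sum_{i\le\nu}f(\sqrt\nu\,x_i,\xi_i)$, which preserves A1–A5. Its squared population gradient norm is the average of those of the copies. The bound (9) applies to each copy, because the other copies act as private randomness.

At a fixed point, the squared noise is an average of $\nu$ independent variables. They are bounded independently of $\nu$ and $x$, and have mean at most $\sigma^2/2$. Hoeffding's inequality gives (8) for large $\nu$. ∎

**Corollary 1.** Let $\epsilon\le cL\Delta$. Suppose that $\sigma^2\le\epsilon$, or that both $k^\star\sigma^2\le L\Delta$ and $k^\star\delta\sigma\le L\sqrt\epsilon$. Then

$$N^\star=\Theta\Big(1+\frac{L\Delta}{k^\star\epsilon}\Big).$$

In particular:

1. Under A1–A3 alone, $N^\star=\Theta(L\Delta/\epsilon)$ for every $0<\sigma^2\le\epsilon$.
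2. If every sampled loss is also $L$-smooth, then $N^\star=\Theta\big(1+\frac{L\Delta}{\epsilon\log(2\epsilon/\sigma^2)}\big)$ in the same range.
3. For any fixed $\sigma,\delta,\Delta,\epsilon>0$ and all sufficiently large $L=\Lambda$, $\ N^\star=\Theta\big(\frac{L\Delta}{\epsilon\log(L/\delta)}\big)$.

*Proof.* If $\sigma^2\le\epsilon$, then $\delta\sigma/(L\sqrt\epsilon)\le\kappa^{-1/2}\le3/k^\star$. So under either hypothesis, the first two terms of (5) dominate the last two. Theorem 2 gives the matching lower bound. The three cases follow from (3). ∎

*Remark.* Case 1 shows that, under the assumptions of [1], no choice of surrogates removes the optimization term from the sample count. With one sample per agent per iteration, $\Omega(L\Delta/(n\epsilon))$ iterations are needed on every graph, however small the positive variance. Case 3 shows that the uniform similarity in [7] cannot be relaxed to mean-squared similarity. The gain over gradient methods then falls from $L/\delta$ to $\log(L/\delta)$.

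*Remark.* The condition $\eta_0>0$ is necessary. Suppose (8) holds with $\eta_0=0$ and $4\sigma^2<\epsilon$, which includes the noiseless case. By continuity, almost every sample satisfies $\|e(x,\xi)\|\le\sigma$ for all $x$ at once. Its residual then differs from $\mathcal R$ by at most $\sigma$ everywhere. Since $\inf\mathcal R=0$, nearly minimizing the residual of a single sample solves the problem.

## V. Conclusion and Future Work

We determined how far complete access to the sampled losses can reduce the optimization term in non-convex stochastic optimization. Under moment assumptions the reduction is the factor $k^\star$, and repeated proximal steps on one sample attain it.

The results have three limits. Tightness is claimed only in the range of Corollary 1, where the optimization term dominates. The hard instance has doubly exponential dimension, so surrogates may gain much more in moderate dimension. Finally, we count samples and not communication rounds. It would be interesting to know whether $\Omega(L\Delta/(k^\star\epsilon))$ rounds remain necessary for arbitrarily many agents that send short messages and discard each sample after its round.

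## References

[1] B. M. Idrees, S. D. Sharma, and K. Rajawat, "Analysis of decentralized stochastic successive convex approximation for composite non-convex problems," arXiv:2405.07100, 2024.

[2] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[4] Y. Sun, G. Scutari, and A. Daneshmand, "Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation," *SIAM J. Optim.*, vol. 32, 2022.

[5] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," in *ICLR*, 2023.

[6] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *COLT*, 2019.

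[7] A. Karagulyan, E. Shulgin, A. Sadiev, and P. Richtárik, "SPAM: Stochastic proximal point method with momentum variance reduction for non-convex cross-device federated learning," arXiv:2405.20127, 2024.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[9] "Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization," arXiv:2612.46078.

[10] N. Agarwal, R. Anil, T. Koren, K. Talwar, and C. Zhang, "Stochastic optimization with laggard data pipelines," in *NeurIPS*, 2020.

[11] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *ICML*, 2016.

[12] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *NeurIPS*, 2016.

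[13] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[14] K. Nissim, U. Stemmer, and E. Tsfadia, "Adaptive data analysis in a balanced adversarial model," in *NeurIPS*, 2023.

## Appendix A: Proof of Lemma 1

Drop the index $t$. Since $\zeta^0=0$, we may assume $k\ge2$, so that $\gamma^{8k}\le\kappa/C_0$.

Let $\bar y^0=x$, and generate $\bar y^l$ by the subproblem in (1) with the direction $\nabla u(\bar y^l)+z-\nabla u(x)$. These points do not depend on $\xi$. Put

$$\bar\zeta^l=e(\bar y^l,\xi)-e(x,\xi),\qquad Y=\sum_{l<k}\|\bar\zeta^l\|^2,\qquad d_l=L\|y^l-\bar y^l\|.$$

The proximal map is nonexpansive and $e(\cdot,\xi)$ is $2\Lambda$-Lipschitz. Hence

$$d_{l+1}\le2d_l+\|\zeta^l\|,\qquad\|\zeta^l\|\le\|\bar\zeta^l\|+\gamma d_l .$$

As $d_0=0$ and $2+\gamma\le\gamma^2$, induction bounds both $d_{l+1}$ and $\|\zeta^l\|$ by $\gamma^{2l}\sum_{i\le l}\|\bar\zeta^i\|$. Cauchy–Schwarz and $k\le\gamma^k$ give

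$$\sum_{l<k}\|\zeta^l\|^2\le\gamma^{6k}Y,\qquad\sum_{l<k}d_l^2\le\gamma^{6k}Y.\tag{10}$$

By A2, $\mathbb EY\le4k\sigma^2$. This proves the lemma when $\kappa=\epsilon/\sigma^2$.

If instead $\kappa=L^2/\delta^2$, then A4 and (10) give

$$\mathbb EY\le\delta^2\sum_{l<k}\mathbb E\|\bar y^l-x\|^2\le2\delta^2k^2A^t+2\kappa^{-1}\gamma^{6k}\,\mathbb EY .$$

The last coefficient is at most $1/2$, so $\mathbb EY\le4\delta^2k^2A^t$. By (10), the sum in the lemma is at most $4\delta^2\gamma^{8k}A^t\le4L^2A^t/C_0$. ∎

## Appendix B: Proof of Lemma 3

(a) Permutations of the labels act transitively on each layer and commute with $P$. This gives the first identity.

For the inequality, let $b\in\Omega_{i-1}$. If $j$ is in tier $0$ of $b$, the sum is zero. Otherwise let $j$ be in tier $l+1$, of size $n'$, and let $n_l$ be the size of tier $l$ in layer $i$. Draw $a$ uniformly from $\Omega_i$ and apply $P$. Given that the result is $b$, symmetry shows that $j$ moved with probability $m/n'$. Given any $a$ with $j$ in tier $l$, it moves with probability $m/n_l$. Hence

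$$\sum_a\pi(a)P_j(a,b)=\pi(b)\,n_l/n'\le\Gamma\pi(b).$$

(b) Put $q=PF(a)$. Fix a tier $l<K$ of $a$, and let $I$ be its random moving $m$-subset. For $j$ in this tier,

$$P_jF(a)=(n_l/m)\,\mathbb E[F(b)\mathbf 1_{j\in I}].$$

So the numbers $\theta_j=P_jF(a)-q$ average to zero over the tier. Their mean square $\bar\theta^2$ satisfies

$$\bar\theta^2=\frac1{n_l}\sum_j\theta_jP_jF(a)=\mathbb E\Big[F(b)\,\frac1m\sum_{j\in I}\theta_j\Big]\le\sqrt q\,\frac{\bar\theta}{\sqrt m}.$$

The last step uses Cauchy–Schwarz and the variance bound for sampling without replacement. Thus $\bar\theta^2\le q/m$.

By Chebyshev's inequality, the labels of $J$ outside tier $K$ form a fraction at most $4/(m\tau)\le\omega m/M$ of $[M]$. Each of them satisfies $P_j(a,\cdot)\le(M/m)P(a,\cdot)$. Tier $K$ holds at most $3mD\le\omega M$ labels, and for these $P_j(a,\cdot)=0$. Both claims follow.

(c) Along a path no label moves down, and an edge due to $j$ moves $j$ up one tier. Each label therefore accounts for at most $K$ edges. ∎

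## Appendix C: Proof of Lemma 4

We use the standard fact that a nonnegative $B$-smooth function $F$ satisfies

$$\|\nabla F\|^2\le2BF.\tag{11}$$

In particular, $\psi'^2\le C\psi$. Derivatives of the two cutoffs in $\chi$ vanish unless $q\in[\tau,2\tau]$ and $|w|\le2\sqrt q$, respectively. Hence

$$|\partial_q^i\partial_w^l\chi(q,w)|\le Cq^{1-i-l/2}\qquad(i+l\le2).\tag{12}$$

This settles $a\in\Omega_0$. For other $a$, omit the index $a$ from $q_a$, $r_a$ and $r_{a,p}$. It suffices to treat points with $q\ge\tau$ and $r\ge q/4$. Let a superscript $(i)$ denote the $i$-th derivative along $v$, and put $\mu=[v]_a/\sqrt q$. Cauchy–Schwarz gives

$$|q^{(1)}|\le C\sqrt q\,[v]_a,\qquad\sum_p|r_p^{(1)}|\le C\sqrt r\,[v]_a,\qquad|q^{(2)}|+\sum_p|r_p^{(2)}|\le C[v]_a^2 .$$

Thus $|q^{(i)}|\le Cq\mu^i$ and $\sum_p|r_p^{(i)}|\le Cr\mu^i$ for $i=0,1,2$. Derivatives of $\psi(4r/q)$ vanish unless $r/q\le1/2$. The chain rule and (12) therefore give

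$$\big|\psi(4r/q)^{(i)}\big|\le C\mu^i,\qquad\sum_p\big|(r_p/r)^{(i)}\big|\le C\mu^i,\qquad\big|\chi(q,x_{a,p})^{(i)}\big|\le Cq\mu^i .$$

The product rule in (6) yields $|V_{a,\xi}^{(2)}|\le Cq\mu^2=C[v]_a^2$. Polarization gives the bilinear bound.

By Lemma 3(a),

$$\sum_a\pi(a)[v]_a^2\le(2+\Gamma)\|v\|^2,\tag{13}$$

so $\|\nabla^2V_\xi\|\le C\Gamma$. By (11), $\|\nabla S_\xi\|^2\le C\Gamma$. The identity

$$S_\xi\nabla^2S_\xi=\tfrac12\nabla^2V_\xi-\nabla S_\xi\otimes\nabla S_\xi\tag{14}$$

and $S_\xi\ge1$ bound the Hessian of $S_\xi$.

Since $\varphi'$ is $1$-Lipschitz and vanishes at $0$, the function $G_\xi$ is $C\Gamma$-smooth, with $\|\nabla G_\xi\|\le2R+C\sqrt\Gamma$ on the range of $\rho$. The bounds on the Jacobian of $\rho$ now show that (7) is $C\Gamma$-smooth.

The noiseless functions arise from (6) by taking $\mathcal L_b=\{s(b)\}$ and replacing $P_j$ by $P$. The same proof applies, with $3$ in place of $2+\Gamma$ in (13). ∎

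## Appendix D: Proof of Lemma 5

It suffices to prove both estimates for $G_\xi-G$ on the ball of radius $2R$. Composition with $\rho$ changes only the constant.

*The separable terms.* Their difference is $\sum_a\pi(a)\sum_{p\in\mathcal L_a\setminus\{s(a)\}}\varphi(y_{a,p})$. Its gradient has second moment at most $\eta\|y\|^2\le\omega$. Its gradient increments have second moment at most $\eta\|y-y'\|^2$.

For $S_\xi-S$, we show that at every $y$ in the ball and for every $v$,

$$\mathbb E\|\nabla S_\xi-\nabla S\|^2\le C\Gamma\omega,\qquad\mathbb E\|(\nabla^2S_\xi-\nabla^2S)v\|^2\le C\Gamma^2\omega\|v\|^2.\tag{15}$$

Integrating the second bound along a segment gives the increment estimate.

*Removing the decoys.* Let $V_j$ and $S_j$ denote $V_\xi$ and $S_\xi$ with every list replaced by $\{s(b)\}$. At most $16R^2/\pi_{\min}$ entries of $y$ are $1/2$ or larger. With probability at least $1-\omega$, none of these is listed, apart from hidden positions. In that case $S_\xi=S_j$ near $y$. By Lemma 4, the remaining event contributes at most the right sides of (15). So it suffices to prove (15) for $S_j$.

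*The remaining discrepancy.* Let $W=V-V_j$ and $r_a=\sum_bP_j(a,b)\psi(w_b)$. Then

$$W=\sum_{a\notin\Omega_0}\pi(a)\big(1-\psi(4r_a/q^\circ_a)\big)\chi(q^\circ_a,w_a).$$

This function is nonnegative and $C\Gamma$-smooth on the whole space.

Call $a$ *bad* if $q_a^\circ\ge\tau$ and $r_a\le q^\circ_a/2$ at $y$. The terms of all other vertices vanish near $y$. By Lemma 3(b),

$$\Pr(a\text{ bad})\le2\omega,\qquad\mathbb E\big[\mathbf 1_{a\text{ bad}}[v]_a^2\big]\le3\omega\Big(|v_a|^2+\sum_bP(a,b)|v_b|^2\Big).\tag{16}$$

Hence $\varrho=W/S^2\in[0,1]$ has mean at most $2\omega$. Also $0\le1-S_j/S\le\varrho$.

For the gradient, use the identity

$$\nabla S-\nabla S_j=\frac{\nabla W}{2S}-\Big(1-\frac{S_j}S\Big)\nabla S_j .$$

By (11) and Lemma 4, its squared norm is at most $C\Gamma\varrho$. This proves the first part of (15).

For the Hessian, (14) gives

$$\nabla^2S-\nabla^2S_j=\frac{\frac12\nabla^2W+\nabla S_j\otimes\nabla S_j-\nabla S\otimes\nabla S}{S}-\Big(1-\frac{S_j}S\Big)\nabla^2S_j .$$

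Therefore

$$\|(\nabla^2S-\nabla^2S_j)v\|^2\le C\|\nabla^2W\,v\|^2+C\Gamma^2\varrho\|v\|^2.$$

The bilinear bound of Lemma 4, Cauchy–Schwarz and (13) give

$$\|\nabla^2W\,v\|^2\le C\Gamma\sum_a\pi(a)\mathbf 1_{a\text{ bad}}[v]_a^2 .$$

By (16) and Lemma 3(a), this has mean at most $C\Gamma\omega\|v\|^2$. ∎

## Appendix E: Proof of Lemma 6

The entry of $\nabla G$ at position $(a,s(a))$ is

$$
g_a=\varphi'(w_a)+\frac\alpha{2S}\Big[\partial_w\chi(q_a^\circ,w_a)+\psi'(w_a)\sum_{a'}\frac{\pi(a')P(a',a)}{\pi(a)}\,\partial_q\chi(q^\circ_{a'},w_{a'})\Big].
$$

By Lemma 3(a) and (12), the second term in brackets is at most $C$ in absolute value. It vanishes unless $w_a\in[1,2]$, where $\varphi'=-1$. Choose $\alpha\le1$ so that its contribution to $g_a$ is at most $1/2$. Since $\partial_w\chi\le0$, every $a$ with $w_a<2$ satisfies

$$-g_a\ge\tfrac12\min\{|w_a|,1\}+\tfrac\alpha{2S}|\partial_w\chi(q_a^\circ,w_a)| .$$

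Suppose also that $q_a^\circ\ge2\tau$. If $|w_a|\le\sqrt{q_a^\circ}$, then $|\partial_w\chi|\ge c\sqrt{q^\circ_a}$. Otherwise the first term is at least $\sqrt{q_a^\circ}/2$, because $q^\circ_a\le1$. In both cases,

$$g_a^2\ge c\,q_a^\circ/(1+V).\tag{17}$$

Let $Z=\sum_{a:\,w_a<2}\pi(a)q_a^\circ$. We have $V\le Z$, since $\chi(q,w)\le q$ and $\chi(q,w)=0$ for $w\ge2\sqrt q$.

Assume that $w_a<2$ throughout $\Omega_D$. We claim that $Z\ge1$. Draw $a_D$ uniformly from $\Omega_D$, and then $a_{i-1}\sim P(a_i,\cdot)$. Each $a_i$ is uniform on its layer. For the least $i$ with $w_{a_i}<2$, either $i=0$ or $\psi(w_{a_{i-1}})=1$. Thus

$$\mathbf 1\{w_{a_0}<2\}+\sum_{i\ge1}\mathbf 1\{w_{a_i}<2\}\,\psi(w_{a_{i-1}})\ge1 .$$

The left side has expectation $Z$, which proves the claim.

Vertices with $q^\circ_a<2\tau$ contribute at most $2\tau(D+1)\le1/2$ to $Z$. Summing (17) gives, for an absolute constant $c_1\in(0,1]$,

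$$\sum_{a:\,w_a<2}\pi(a)g_a^2\ge c\,\frac{Z-1/2}{1+Z}\ge4c_1^2 .$$

Set $\lambda=c_1/(2\sqrt{D+1})$. If $\|x\|\le R$, then $\nabla u^\circ=\nabla G+\lambda x$. For $w_a<2$ we have $g_a\le0$, so $|g_a+\lambda w_a|\ge|g_a|-2\lambda$. If such an $x$ does not succeed, it follows that

$$\|\nabla u^\circ(x)\|\ge2c_1-2\lambda\sqrt{D+1}=c_1.$$

By Lemma 4, $\|\nabla G\|\le\sqrt{D+1}+C$ everywhere. Choose $R=(\sqrt{D+1}+C+1)/\lambda$. Then $\|x\|>R$ implies $\|\nabla u^\circ(x)\|\ge1$.

Finally, $u(0)\le\sqrt2$. Since $\varphi(w)\ge-\min\{2,w^2/2\}$, we have $u\ge-2(D+1)-2\eta R^2$. This bounds the gap by $CD$. ∎

## Appendix F: Proof of Lemma 7

Condition on the $N$ labels, which are independent of $s$, and define edges as in Lemma 3(c). Call a vertex *exposed* if it lies in $\Omega_0$ or a path of edges leads from it to $\Omega_0$. No vertex of $\Omega_D$ is exposed. If $b$ is unexposed and $b\to b'$ is an edge, then $b'$ is unexposed.

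Arrange the remaining data into one *record* per vertex. The record of $b\in\Omega_i$ has $Q_i$ rows. Row $p$ holds, for every sample, the bit $\mathbf 1\{p\in\mathcal L_b\}$ and the entries $\mathrm{tab}_{ab}(p)$.

Given $s$, all rows of all records are independent. In the record of $b$, the rows $p\ne s(b)$ have a common *null law* that does not depend on $s$. Row $s(b)$ consists of ones and the values $s(a)$ for edges $a\to b$. Since $N\le D$, for $i<D$ this particular row has null probability at least

$$\theta_i=\eta^D\,Q_{i+1}^{-D|\Omega_{i+1}|}.$$

Note that $s(b)$ affects only the record of $b$ and the records of vertices $b'$ with $b\to b'$.

*Erasing the unexposed records.* Go through the unexposed vertices of layers $1,\dots,D-1$ in order of increasing layer. Replace each record by independent null rows. When $b\in\Omega_i$ is reached, the records of all $b'$ with $b\to b'$ have already been replaced. So $s(b)$ affects only its own record.

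Condition on all other entries of $s$. Let $\theta\ge\theta_i$ be the null probability of the planted row, which sits at a uniformly random position. The likelihood ratio of the record against the null is $X/(Q_i\theta)$, where $X$ counts the rows equal to the planted one. Under the null, $X$ is binomial with parameters $Q_i$ and $\theta$.

The replacement therefore changes the joint law of all records and $(s(a))_{a\in\Omega_D}$ by at most $(Q_i\theta_i)^{-1/2}$ in total variation. Once $Q_D$ is fixed, choose $Q_{D-1},\dots,Q_1$ in turn so that

$$|\Omega_i|(Q_i\theta_i)^{-1/2}\le\frac1{4D}.$$

The total change is then at most $1/4$.

*Guessing in the last layer.* After the replacements, for $a\in\Omega_D$ the value $s(a)$ affects only the list bits of $a$. Given $s(a)$, their law is at most $\eta^{-D}$ times the null law. Under the null, $s(a)$ is uniform and independent of the output.

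An output of norm at most $R$ has at most $R^2/(4\pi_{\min})$ entries that are $2$ or larger. Hence the probability of success in the original experiment is at most

$$\frac14+\frac{|\Omega_D|\,\eta^{-D}R^2}{4\pi_{\min}Q_D}.$$

Choosing $Q_D\ge|\Omega_D|\eta^{-D}R^2/\pi_{\min}$ makes this at most $1/2$. ∎
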